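\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf The Worst-Case Cost of Evaluating a\\ Censored Quantile Regression Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The censored quantile regression forest of Li and Bradic, in its Beran version, pools the leaves that contain a test point and inverts a weighted product-limit curve. We ask how far their bound on its running time can be improved. Consider $B$ balanced trees with about $m$ observations per leaf. A query gives a test point and a quantile level at which a constant share of the weight is still at risk. All bounds are worst-case and ignore logarithmic factors. Without censoring, a query takes time $B$. With censoring, and with each tree preprocessed separately in any way, the optimal cost of a small error $\eps$ in the level is $\min\{Bm,(B/\eps)^{2/3},\eps^{-2}\}$ for randomized algorithms and $B\min\{m,1/\eps\}$ for deterministic ones. If each stored word may depend on a fixed number $r<B$ of trees, exact evaluation still costs $Bm$. These lower bounds use no complexity conjecture. For unrestricted polynomial-time preprocessing, with growing dimension and high-precision levels, we show that exact evaluation in time $m^{1-\gamma}$, $\gamma>0$, times a polynomial in the number of trees, the dimension and the precision, would refute the Orthogonal Vectors conjecture.
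\end{abstract}

\noindent{\it Keywords:} Random forest; Censored quantile regression; Kaplan--Meier estimator; Time complexity; Lower bounds.

\section{Introduction}\label{sec:intro}

A model for survival times is usually fitted once and consulted many times: for each new patient, for each end of a prediction interval, and at each step of a tuning loop. The cost of one prediction therefore matters. It matters especially for forests, whose consistency theory asks for leaves that grow with the sample.

\citet{LB} extend the quantile regression forest of \citet{Mei} to censored responses. They grow ordinary regression trees and postpone all treatment of censoring until a test point arrives. Their Theorem 1 bounds the resulting cost by $O(nm\log(n)^{p-1})$ per test point, for $n$ observations, $p$ covariates and leaf size $m$, when the censoring distribution is estimated with the forest weights.

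The factor $n$ is easy to remove. One merges the $B$ relevant leaves and passes through them once, in time $Bm$ up to logarithms. The real question is whether the leaves must be read at all. For uncensored data they need not be, since binary searches in presorted leaves find the quantile in time $B$ up to logarithms. Could some other preprocessing do the same under censoring?

We show that it cannot when the trees are stored separately, and we find the best possible cost at every accuracy. Let $\eps$ be the permitted error in the quantile level, and suppose that a constant share of the weight is at risk at the quantile. Up to logarithmic factors, the optimal worst-case cost is
\begin{equation}\label{eq:main}
\min\Bigl\{Bm,\ (B/\eps)^{2/3},\ \eps^{-2}\Bigr\}\ \text{ (randomized)},\qquad
B\min\{m,1/\eps\}\ \text{ (deterministic)}.
\end{equation}
For example, fix $B\ge2$ and let $\eps=m^{-1/2}$, the order of the sampling error in one leaf. The cost is then $m^{1/3}$ with randomization and $m^{1/2}$ without it.

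We also study joint preprocessing of several trees. If each stored word depends on at most $r<B$ trees, with $r$ fixed, the cost remains at least $\min\{Bm,\eps^{-1/(r+1)}\}$ up to logarithms. Exact evaluation is then as costly as reading every leaf of the test point. For arbitrary polynomial-time preprocessing we give a conditional bound, which needs growing dimension and high-precision levels.

\subsection{Related Work}

Pooling leaves before computing a Kaplan--Meier curve goes back to \citet{Hot}. Later forests for censored quantiles include those of \citet{ZSW} and \citet{ZP}. We know of no earlier lower bound that separates the cost of evaluating such estimators from the uncensored cost. The uncensored problem is well understood: see \citet{FJ} for selection from sorted lists and \citet{GS} for range medians.

Our problem is also related to estimation from distributed data. \citet{HWYL} approximate a distribution function held by $B$ parties, uniformly to within $\eps$, with about $\sqrt B/\eps$ communication. The middle term of \eqref{eq:main} is smaller than this whenever $B<\eps^{-2}$. The closest result is that of \citet{GMRSW}. They obtain the exponent $2/3$ when two parties, each holding a distribution, estimate the probability that one draw equals or exceeds the other. For two trees our exponent is in substance theirs. What is new here is the sharp dependence on $B$, the treatment of the product limit, which has interactions of every order, and the bounds under joint preprocessing.

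Several tools are borrowed. Lemma~\ref{lem:var} is a second-moment form of the anticoncentration behind the gap-Hamming lower bound \citep{CR,Vid}. Combining such two-party bounds over many parties is in the spirit of \citet{WZ}. Theorem~\ref{thm:local} uses the cylinder-intersection method of \citet{BNS}. The splitting that absorbs polynomial preprocessing in Theorem~\ref{thm:ov} is standard \citep{AV}, and conditional hardness at high precision is known for kernel methods \citep{BIS}.

\subsection{Organization}

Section~\ref{sec:meth} defines the problem and gives a fast query algorithm. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:ex} constructs the hard forests, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Evaluating a Censored Forest}\label{sec:meth}

\subsection{Forest weights and the estimating equation}

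The data are $(X_i,Y_i,\delta_i)$, $i\le n$, where $\delta_i=1$ marks an uncensored time. We assume that the $Y_i$ are distinct and replace them by their ranks, so that $Y_i=i$. A fitted tree consists of its split rules and its \emph{leaf lists}, which record the indices in each leaf. For a test point $x$, let $L_b$ be the list of the leaf of tree $b$ that contains $x$. Put
\[
w_i=\frac1B\sum_{b=1}^B\frac{\mathbf 1(i\in L_b)}{|L_b|},\qquad H(t)=\sum_{i>t}w_i,\qquad \mathcal C=\{i:w_i>0\}.
\]
The weighted product-limit estimators for the event time and the censoring time are
\[
\hat S(t)=\prod_{i\in\mathcal C,\,i\le t}\Bigl\{\frac{H(i)}{H(i-1)}\Bigr\}^{\delta_i},\qquad
\hat G(t)=\prod_{i\in\mathcal C,\,i\le t}\Bigl\{\frac{H(i)}{H(i-1)}\Bigr\}^{1-\delta_i}.
\]
Here $\hat G$ is the Beran estimator with forest weights, which Li and Bradic use in their experiments. Write $\hat F=1-\hat S$. Since $\hat S\hat G=H$, their estimating function factors as
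\begin{equation}\label{eq:score}
S_n(t;\tau)=(1-\tau)\hat G(t)-H(t)=\hat G(t)\{\hat F(t)-\tau\}.
\end{equation}

Let $\hat q=\min\{t:\hat F(t)\ge\tau\}$. We call a rank $t$ an \emph{$\eps$-answer} to the query $(x,\tau)$ if
\[
\hat F(t-1)<\tau+\eps\quad\text{and}\quad \hat F(t)\ge\tau-\eps .
\]
The only $0$-answer, or exact answer, is $\hat q$. Algorithm 1 of Li and Bradic returns instead a minimizer of $|S_n|$ over $\mathcal C$. Our lower bounds for exact evaluation cover both conventions.

\subsection{Motivation}

Without censoring, $\hat F=1-H$ is an average of $B$ curves, each of which can be stored with its leaf. Censoring destroys this additivity. Take $L_1=\{2,5\}$, and let $L_2$ be either $\{1,4\}$ or $\{3,4\}$, where only the ranks $1$ and $3$ are censored. Each leaf has the same Kaplan--Meier curve in the two cases. Yet the pooled value $\hat F(2)$ is $1/3$ in the first case and $1/4$ in the second, so the $0.3$-quantile moves from $2$ to $4$.

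The answer thus depends on how the censored times of one leaf interleave with the events of another. Our lower bounds repeat this pattern many times. Our algorithm uses the fact that interleaving within a short interval has only a small effect, which can be estimated by sampling.

\subsection{A series for the product limit}

The following identity sorts the interactions between leaves by their order.

\begin{lemma}\label{lem:series}
Let $I=(t',t]$ satisfy $H(t')>H(t)>0$, and put $\rho=1-H(t)/H(t')$. Draw $k$ ranks independently from the weights $w$ conditioned on $I$, and let $\pi_k$ be the probability that the largest is uncensored. Then
\begin{equation}\label{eq:series}
\log\frac{\hat S(t')}{\hat S(t)}=\sum_{k\ge1}\frac{\rho^k}{k}\,\pi_k .
\end{equation}
\end{lemma}

The first term needs only the number of events that each leaf has in $I$. The other terms total $O(\rho^2)$ for small $\rho$, and each can be simulated without merging the leaves.

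\subsection{Query Algorithm}

Store every leaf list in sorted order, with its cumulative counts of events. Then $H(t)$ takes $B$ binary searches, and a weighted quantile of $Y$ takes $O(\log n)$ evaluations of $H$. Algorithm~\ref{alg} combines these operations with \eqref{eq:series}. In it, $h$ is a lower bound on the weight at risk, and the integers $K$ and $k_0$ control the accuracy.

\begin{algorithm}[h]
\caption{Approximate evaluation of a censored forest}\label{alg}
\begin{algorithmic}[1]
\Procedure{Curve}{$t$}
\State Cut $(0,t]$ at the weighted $j/K$-quantiles of $Y$, making each cut point a piece of its own.
\State Give a cut point $i$ the value $\delta_i\log\{H(i-1)/H(i)\}$.
\State Give any other piece of positive weight the value $\rho\pi_1+\sum_{k=2}^{k_0}\rho^k\tilde\pi_k/k$, where $\tilde\pi_k$ estimates $\pi_k$ from $B$ simulated $k$-tuples.
\State \Return $1-\exp(-\text{sum of the values})$
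\EndProcedure
\Procedure{Query}{$x,\tau$}
\State Call $t$ \emph{low} if $H(t)\ge h$ and $\textsc{Curve}(t)<\tau$. Thus $0$ is low and $n$ is not.
\State \Return a rank $t$, found by bisection, such that $t-1$ is low and $t$ is not
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Theoretical Developments}\label{sec:theory}

In the upper bounds, arithmetic operations, elementary functions and random draws have unit cost. The notation $\tilde O$ hides powers of $\log n$ and constants that depend on $h$ and $r$. We read $1/0$ as $\infty$.

\subsection{Time complexity}

\begin{condition}\label{c:forest}
There are $B$ axis-aligned trees, with $2\le B\le n$. Each child receives at least a third of its parent's observations. Each leaf has between $m$ and $2m$ observations, where $m\ge2$.
\end{condition}

This is a finite-sample form of the balance and leaf size requirements of Li and Bradic. It ensures that a leaf is found in $O(\log n)$ steps.

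\begin{condition}\label{c:query}
The quantile $\hat q$ exists and $H(\hat q-1)\ge h$, where $h\in(0,1/16]$ is a known constant.
\end{condition}

Condition~\ref{c:query} keeps queries out of the far tail, where the product limit is unstable. In particular, our lower bounds do not exploit that instability.

\begin{condition}[$r$-local storage]\label{c:local}
The responses and all split rules are public: they are available free of charge. The leaf lists can be accessed only through a memory whose cells and addresses have $W\ge\log_2n$ bits. Each address is tied, independently of the leaf lists, to at most $r$ trees. Its content is an arbitrary function of the public data and of the leaf lists of those trees.
\end{condition}

The case $r=1$ says that the trees are preprocessed separately. It covers sorted leaves, leafwise curves and leafwise sketches, with no limit on the time spent building them. The training covariates enter only through the fitted trees.

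A \emph{scheme} consists of a preprocessing rule and a query algorithm. In a randomized scheme the two may share random bits. For each forest and query satisfying Conditions~\ref{c:forest} and~\ref{c:query}, it must succeed with probability at least $2/3$.

\begin{theorem}\label{thm:upper}
Assume Conditions~\ref{c:forest} and~\ref{c:query}, and let $0\le\eps\le1$. With $1$-local storage of $O(Bn)$ cells and $W=O(\log n)$:
\begin{enumerate}
\item[(a)] if there is no censoring, $\hat q$ can be found in time $\tilde O(B)$;
\item[(b)] an $\eps$-answer can be found deterministically in time $\tilde O(B\min\{m,1/\eps\})$;
\item[(c)] an $\eps$-answer can be found in randomized time $\tilde O(\min\{Bm,(B/\eps)^{2/3},\eps^{-2}\})$.
\end{enumerate}
For each fixed $r$, there is also $r$-local storage, built in polynomial time with $W=O(r\log n)$, that gives randomized time $\tilde O(B^r\eps^{-2/(2r+1)})$.
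\end{theorem}

\subsection{Lower bounds}

Let $Q$ be the largest number of cells that a scheme reads in one query. It is a lower bound on the worst-case running time. Our main result shows that parts (b) and (c) are optimal up to logarithms.

\begin{theorem}\label{thm:main}
Let $B,m\ge2$, let $n\ge6Bm$ be a multiple of $2m$, and let $p=2$. Let $0\le\eps\le2^{-15}$. There is an absolute constant $c>0$ such that every $1$-local randomized scheme for $\eps$-answers has
\[
Q\ \ge\ \frac{c}{W\log^2n}\,\min\Bigl\{Bm,\ (B/\eps)^{2/3},\ \eps^{-2}\Bigr\},
\]
and every $1$-local deterministic scheme has
\[
Q\ \ge\ \frac{c}{W\log^2n}\,B\min\{m,1/\eps\}.
\]
\end{theorem}

By the last part of Theorem~\ref{thm:upper}, joint preprocessing can lower the power of $1/\eps$. The next result shows that a fixed degree of joint preprocessing neither removes that power nor helps with exact evaluation.

\begin{theorem}\label{thm:local}
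For each $r\ge1$ there is $c_r>0$ with the following property. Let $B\ge r+1$, let $m,n,p$ be as in Theorem~\ref{thm:main}, and let $0\le\eps\le c_r$. Every $r$-local randomized scheme for $\eps$-answers has
\[
Q\ \ge\ \frac{c_r}{W\log^2n}\,\min\bigl\{Bm,\ \eps^{-1/(r+1)}\bigr\}.
\]
\end{theorem}

Some restriction on storage is needed here. With two covariates only polynomially many combinations of leaves occur, and all their curves could be tabulated to any inverse-polynomial accuracy.

When $p$ may grow, Condition~\ref{c:local} can be replaced by a complexity assumption. The Orthogonal Vectors problem gives two sets of $V$ vectors in $\{0,1\}^d$ and asks whether some vector of the first is orthogonal to some vector of the second. The associated conjecture is that time $V^{2-\gamma}\mathrm{poly}(d)$ is impossible for every $\gamma>0$. It is implied by the randomized Strong Exponential Time Hypothesis \citep{Wil}.

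\begin{theorem}\label{thm:ov}
Let $c\ge1$ and $0<\gamma<1$. Suppose that a possibly randomized word-RAM scheme preprocesses every forest satisfying Condition~\ref{c:forest} in time $O((nBp)^c)$. Suppose that it gives exact answers to queries satisfying Condition~\ref{c:query} in time
\[
O\bigl(m^{1-\gamma}(Bp\,\ell\log n)^c\bigr),
\]
where $\ell$ is the number of binary digits of $\tau$. Then Orthogonal Vectors can be solved in randomized time $V^{2-\gamma/(2c)}\,\mathrm{poly}(d,\log V)$.
\end{theorem}

Theorem~\ref{thm:ov} and the case $\eps=0$ of Theorems~\ref{thm:main} and~\ref{thm:local} also hold when the required output is a minimizer of $|S_n|$ over $\mathcal C$. This follows from the last sentence of Lemma~\ref{lem:bisect} below.

\section{Examples}\label{sec:ex}

\subsection{Common structure}\label{sec:common}

In every example the lists $L_1,\dots,L_B$ are disjoint and have size $m$. We call their $N=Bm$ elements \emph{members}; each has weight $1/N$. There is a rank $t_0$ after which all observations are uncensored. The members after $t_0$ are known to whoever poses the query, and there are $R_0\ge N/2$ of them. Hence $\hat S(t_0)\ge1/2$, and $\hat G\ge1/2$ everywhere. We encode information in
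\[
\Lambda=-\log\hat S(t_0)\in[0,\log2].
\]
A run of $\nu$ consecutive uncensored members, which starts with $R$ members at risk, contributes to $\Lambda$ the amount
\begin{equation}\label{eq:f}
f_\nu(R)=\log\frac{R}{R-\nu}=\int_0^\nu\frac{dy}{R-y}.
\end{equation}

\begin{lemma}\label{lem:bisect}
Let $0<\eta\le1/4$ and $\eps\le\eta$. On such a forest, $O(\log^2(1/\eta))$ calls to independent copies of a scheme for $\eps$-answers yield an estimate $\tilde\Lambda$ with
\[
\PP(|\tilde\Lambda-\Lambda|>4\eta)\le\eta^2,\qquad \E(\tilde\Lambda-\Lambda)^2\le17\eta^2 .
\]
The calls satisfy Condition~\ref{c:query} and use levels with $O(\log(1/\eta))$ digits. For a deterministic scheme, $|\tilde\Lambda-\Lambda|\le4\eta$ always. The same conclusions hold, for every $\eta\in(0,1/4]$, for a scheme that minimizes $|S_n|$ over $\mathcal C$.
\end{lemma}

The next lemma lets us choose the lists freely with only two covariates.

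\begin{lemma}\label{lem:real}
Let $n\ge6Bm$ be a multiple of $2m$. Fix the responses and $B$ disjoint pools of $2m$ observations each. There are fixed split rules on $\mathbb R^2$ and a fixed test point with the following property. For any choice of an $m$-subset of each pool, covariates can be assigned so that Condition~\ref{c:forest} holds, $L_b$ is the subset chosen from pool $b$, and all leaf lists of tree $b$ are determined by $L_b$.
\end{lemma}

In the next two examples, each tree has $m$ \emph{slots}. Each slot has two candidate observations, exactly one of which becomes a member. The candidates of tree $b$ form pool $b$. For an integer $1\le K\le m/2$, put $s=\lfloor m/(2K)\rfloor\ge m/(4K)$. At most $Ks$ slots of each tree are described below, and their candidates precede $t_0$. All remaining observations come after $t_0$, and the remaining slots are filled in a fixed way.

\subsection{A bilinear example}\label{sec:ex1}

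Fix an integer $1\le A\le B/2$. Form $A$ groups of $g=\lfloor B/(2A)\rfloor\ge B/(4A)$ trees, and call the other $B-Ag\ge B/2$ trees \emph{shift trees}. The ranks up to $t_0$ form $K$ consecutive blocks, and every tree has $s$ slots in each block. Within a block, the candidates come in this order:
\begin{enumerate}
\item one early, censored candidate for each slot of a shift tree;
\item for $a=1,\dots,A$ in turn, one censored and one uncensored candidate for each slot of group $a$;
\item one late, censored candidate for each slot of a shift tree.
\end{enumerate}
The forest is indexed by $v,u_1,\dots,u_A\in\{-1,1\}^K$. In block $j$, the shift trees take their early candidates if $v_j=1$ and their late ones otherwise. Group $a$ takes its uncensored candidates if $u_{aj}=1$ and its censored ones otherwise.

Put $\nu=gs$, $D=(B-Ag)s$ and $R_{aj}=N-(j-1)Bs-(a-1)\nu$. When the run of group $a$ in block $j$ begins, the number at risk is $R_{aj}-D(1+v_j)/2$. Therefore
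\begin{equation}\label{eq:bilinear}
\Lambda=\sum_{a=1}^A\sum_{j=1}^K(1+u_{aj})(\alpha_{aj}+\beta_{aj}v_j)
\end{equation}
for constants $\alpha_{aj}$ and $\beta_{aj}$. By \eqref{eq:f},
\begin{equation}\label{eq:beta}
\beta_{aj}=\frac{f_\nu(R_{aj}-D)-f_\nu(R_{aj})}{4}\ge\frac{D\nu}{4N^2}\ge\frac{1}{512AK^2}=:\beta .
\end{equation}

\subsection{An example with higher-order interactions}\label{sec:ex2}

Put $k=r+1$ and fix an integer $1\le A\le B/k$. Form $A$ \emph{teams}, each made of $k$ groups of $g=\lfloor B/(kA)\rfloor$ trees. Any leftover trees have all their members after $t_0$. There is one block for each team $a$ and each $j\le K$, in which every tree of that team has $s$ slots. A group thus has $\nu=gs\ge N/(8kAK)$ members in the block.

The first $r$ groups have early and late censored candidates. Between these lie the censored and uncensored candidates of group $k$. For $l\le r$, a bit $z_{ajl}\in\{0,1\}$ equals $1$ if group $l$ takes its early candidates. The bit $z_{ajk}$ equals $1$ if group $k$ takes its uncensored ones. If $R_{aj}$ is the number at risk at the start of the block, which does not depend on the bits, then
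\begin{equation}\label{eq:multi}
\Lambda=\sum_{a=1}^A\Lambda_a,\qquad
\Lambda_a=\sum_{j=1}^K z_{ajk}\,f_\nu\bigl(R_{aj}-\nu(z_{aj1}+\dots+z_{ajr})\bigr).
\end{equation}
By \eqref{eq:f}, the mixed difference of the $j$th term in all its $k$ bits is
\begin{equation}\label{eq:Delta}
\Delta_{aj}=r!\,\nu^k\int_{[0,1]^k}\frac{dy}{\{R_{aj}-\nu(y_1+\dots+y_k)\}^{k}}
\ \in\ \bigl[r!(\nu/N)^k,\ r!(2\nu/N)^k\bigr].
\end{equation}

\subsection{An example in growing dimension}\label{sec:ex3}

Fix $d\ge2$, vectors $a_1,\dots,a_M\in\{0,1\}^d$, and integers $0\le\lambda\le d$ and $0\le z\le d^2$. Set $B=p=d$, $s=d^2+d+1$, $m=2Ms$ and $n=2dm$. The observations form $2d$ lists $L_b^\xi$ of size $m$, for $b\le d$ and $\xi\in\{0,1\}$. Coordinate $b$ equals $\xi$ on $L_b^\xi$ and takes the values $2,\dots,2d-1$ on the other lists, one value per list. Tree $b$ separates these values by balanced splits. The test point $x\in\{0,1\}^d$ then selects $L_b=L_b^{x_b}$.

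Each list has $s$ observations in each of $M$ consecutive blocks, and $Ms$ observations after $t_0$. A block consists of early censored observations, then uncensored ones, then late censored ones. In block $j$, the list $L_b^\xi$ has $d-\lambda a_{jb}\xi$ early observations. If $b=1$, it also has $z$ further early observations and one uncensored observation. Its other observations in the block are late. Each block thus has exactly one uncensored member. With $R_j=N-(j-1)ds$, the value of $\Lambda$ at $x$ is
\begin{equation}\label{eq:ov}
\Lambda_{\lambda,z}(x)=\sum_{j=1}^M f_1\bigl(R_j-d^2-z+\lambda\langle a_j,x\rangle\bigr).
\end{equation}

\section{Discussion}\label{sec:disc}

The running time of the censored quantile regression forest can be reduced to one pass through the leaves of the test point. For exact evaluation with $r$-local storage, $r<B$ fixed, this is optimal up to logarithms. Approximation allows a real saving, which \eqref{eq:main} quantifies when the trees are stored separately. The cost comes from pooling the leaves before taking the product limit. The random survival forest of \citet{Ish} averages leafwise cumulative hazards instead, so its quantiles can be found in time $\tilde O(B)$.

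The lower bounds concern the worst fitted forest, with the level supplied as part of the query. They do not describe a typical sample from a fixed smooth model. In particular, our examples have $|\mathcal C|=Bm$, which for large $B$ exceeds the random-design order $m\log(n)^{p-1}$ that Li and Bradic take from \citet{LJ}. We have also not treated their nearest-neighbor estimator of the censoring distribution.

One gap remains for approximate evaluation. For fixed $B>r$ and large leaves, the optimal power of $1/\eps$ under $r$-local storage lies between $1/(r+1)$ and $2/(2r+1)$. Theorem~\ref{thm:main} shows that the upper value is correct for $r=1$. We do not know the answer for $r\ge2$.

\begin{thebibliography}{99}
\bibitem[Abboud and Vassilevska Williams(2014)]{AV} Abboud, A. and V. Vassilevska Williams (2014). Popular conjectures imply strong lower bounds for dynamic problems. In {\it Proc.\ FOCS}.
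\bibitem[Babai et al.(1992)]{BNS} Babai, L., N. Nisan, and M. Szegedy (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. {\it J.\ Comput.\ Syst.\ Sci.} 45, 204--232.
\bibitem[Backurs et al.(2017)]{BIS} Backurs, A., P. Indyk, and L. Schmidt (2017). On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In {\it Proc.\ NeurIPS}.
\bibitem[Chakrabarti and Regev(2012)]{CR} Chakrabarti, A. and O. Regev (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. {\it SIAM J.\ Comput.} 41, 1299--1317.
\bibitem[Frederickson and Johnson(1982)]{FJ} Frederickson, G. N. and D. B. Johnson (1982). The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. {\it J.\ Comput.\ Syst.\ Sci.} 24, 197--208.
\bibitem[Gfeller and Sanders(2009)]{GS} Gfeller, B. and P. Sanders (2009). Towards optimal range medians. arXiv:0901.1761.
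\bibitem[Gopalan et al.(2025)]{GMRSW} Gopalan, P., R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson (2025). The communication complexity of distributed estimation. Preprint.
\bibitem[Hothorn et al.(2004)]{Hot} Hothorn, T., B. Lausen, A. Benner, and M. Radespiel-Tr\"oger (2004). Bagging survival trees. {\it Stat.\ Med.} 23, 77--91.
\bibitem[Huang et al.(2011)]{HWYL} Huang, Z., L. Wang, K. Yi, and Y. Liu (2011). Sampling based algorithms for quantile computation in sensor networks. In {\it Proc.\ SIGMOD}.
\bibitem[Ishwaran et al.(2008)]{Ish} Ishwaran, H., U. B. Kogalur, E. H. Blackstone, and M. S. Lauer (2008). Random survival forests. {\it Ann.\ Appl.\ Stat.} 2, 841--860.
\bibitem[Li and Bradic(2019)]{LB} Li, A. H. and J. Bradic (2019). Censored quantile regression forests. arXiv:1902.03327. See also arXiv:2001.03458.
\bibitem[Lin and Jeon(2006)]{LJ} Lin, Y. and Y. Jeon (2006). Random forests and adaptive nearest neighbors. {\it J.\ Amer.\ Statist.\ Assoc.} 101, 578--590.
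\bibitem[Marton(1986)]{Mar} Marton, K. (1986). A simple proof of the blowing-up lemma. {\it IEEE Trans.\ Inform.\ Theory} 32, 445--446.
\bibitem[Meinshausen(2006)]{Mei} Meinshausen, N. (2006). Quantile regression forests. {\it J.\ Mach.\ Learn.\ Res.} 7, 983--999.
\bibitem[Vidick(2012)]{Vid} Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. {\it Chicago J.\ Theoret.\ Comput.\ Sci.}
\bibitem[Viola and Wigderson(2008)]{VW} Viola, E. and A. Wigderson (2008). Norms, XOR lemmas, and lower bounds for polynomials and protocols. {\it Theory Comput.} 4, 137--168.
\bibitem[Williams(2005)]{Wil} Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. {\it Theoret.\ Comput.\ Sci.} 348, 357--365.
\bibitem[Woodruff and Zhang(2012)]{WZ} Woodruff, D. P. and Q. Zhang (2012). Tight bounds for distributed functional monitoring. In {\it Proc.\ STOC}.
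\bibitem[Zhou and Peng(2024)]{ZP} Zhou, S. and L. Peng (2024). Global censored quantile random forest. arXiv:2410.12209.
\bibitem[Zhu et al.(2022)]{ZSW} Zhu, H., Y. Sun, and Y. Wei (2022). Hybrid censored quantile regression forest to assess the heterogeneous effects. arXiv:2212.05672.
\end{thebibliography}

\section{Appendix}

Entropy $\Ent$, mutual information and Kullback--Leibler divergence use natural logarithms.

\begin{proof}[Proof of Lemma~\ref{lem:series}]
Put $\rho_i=1-H(i)/H(t')$. For $i\in I$,
\[
\log\frac{H(i-1)}{H(i)}=\log\frac{1-\rho_{i-1}}{1-\rho_i}=\sum_{k\ge1}\frac{\rho_i^k-\rho_{i-1}^k}{k}.
\]
The largest of $k$ draws equals $i$ with probability $(\rho_i^k-\rho_{i-1}^k)/\rho^k$. Multiply the display by $\delta_i$ and sum over $i\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (a) is bisection on $1-H$. Merging the leaves gives $\hat q$ in time $\tilde O(Bm)$. We use this whenever it meets the claimed bound, so we may assume $\log(1/\eps)=O(r\log n)$.

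\emph{Reduction to estimating the curve.} Suppose every value of \textsc{Curve} used by Algorithm~\ref{alg} is within $\eps$ of $\hat F$, and let $t$ be the output. Since $t-1$ is low, $\hat F(t-1)<\tau+\eps$. If $H(t)<h$, Condition~\ref{c:query} gives $t\ge\hat q$, so $\hat F(t)\ge\tau$. Otherwise $\textsc{Curve}(t)\ge\tau$, so $\hat F(t)\ge\tau-\eps$. Thus $t$ is an $\eps$-answer.

The map $y\mapsto1-e^{-y}$ is $1$-Lipschitz on $[0,\infty)$, so it suffices to estimate $-\log\hat S(t)$ within $\eps$ when $H(t)\ge h$. In the randomized case, root mean squared error $\eps/2$ is enough. Taking medians of $O(\log n)$ repetitions then makes all $O(\log n)$ estimates accurate with probability at least $2/3$.

\emph{The pieces.} Let $K\ge2/h$. The cut points are $\min\{i:1-H(i)\ge j/K\}$, $j\le K$, and the last one exceeds $t$. They are found, and their values computed, in time $\tilde O(BK)$. At most $K$ other pieces remain, each of weight at most $1/K$. On each of these, $\rho\le1/(Kh)\le1/2$, and hence
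\begin{equation}\label{eq:tail}
\sum_{k>l}\rho^k/k\le\rho^{l+1}\qquad(l\ge1).
\end{equation}
For a piece $I$ of weight $w(I)>0$,
\[
\pi_k=\frac1{\{Bw(I)\}^k}\sum_{b_1,\dots,b_k}
\frac{\#\{(i_1,\dots,i_k):\ i_l\in L_{b_l}\cap I\text{ for all }l,\ \delta_{\max_l i_l}=1\}}{|L_{b_1}|\cdots|L_{b_k}|}.
\]
For $k=1$, the numerators come from the cumulative event counts. For $2\le k\le r$, tabulate them for all $k$-tuples of leaves and all intervals. This table is $r$-local and is built in polynomial time. All terms of \eqref{eq:series} with $k\le r$ are then obtained, for all pieces, in time $\tilde O(B^rK)$.

\emph{Part (b).} Take $r=1$ and drop the terms with $k\ge2$. By \eqref{eq:tail}, the total error is at most $1/(Kh^2)$. Choose $K=\lceil2/(h^2\eps)\rceil$.

\emph{Sampling.} To draw from a piece $I$, choose a tree with probability proportional to $|L_b\cap I|/|L_b|$, and then a uniform element of $L_b\cap I$. After $\tilde O(B)$ preparation, a draw costs $O(\log n)$. Estimate each $\pi_k$ with $r<k\le k_0$ from $B$ fresh $k$-tuples. By \eqref{eq:tail}, the standard deviation for one piece is at most $\rho^{r+1}/\sqrt B$. The pieces are sampled independently, so the root mean squared error of the sum is at most
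\[
h^{-r-1}(BK^{2r+1})^{-1/2}+2^{-k_0}/h .
\]
This is at most $\eps/2$ for some $k_0=O(\log n)$ and $K=O(1+(B\eps^2)^{-1/(2r+1)})$. The time is $\tilde O(B^rK)$. This proves the last assertion of the theorem. With $r=1$, it also proves (c) when $B\le\eps^{-2}$.

\emph{Part (c) when $B>\eps^{-2}$.} A draw from $w$ costs $O(\log n)$: choose a uniform tree, find the leaf, and choose a uniform element. Replace the test $H(t)\ge h$ by a test based on $O(\log n)$ draws. With high probability it accepts if $H(t)\ge h$ and rejects if $H(t)<h/2$, which leaves the first step of the proof valid.

For accepted $t$, apply Lemma~\ref{lem:series} to the single piece $(0,t]$, on which $\rho\le1-h/2$. Here $\rho^k\pi_k$ is the probability that the largest of $k$ unconditioned draws is at most $t$ and is uncensored. Truncate the series after $O(\log n)$ terms, and estimate each of these probabilities from $O(\eps^{-2})$ fresh tuples. Since $\sum_k k^{-2}<\infty$, suitable constants give root mean squared error at most $\eps/2$, in time $\tilde O(\eps^{-2})$.
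\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bisect}]
For $0<\tau\le7/8$, the quantile exists and $H(\hat q-1)=\hat S(\hat q-1)\hat G(\hat q-1)\ge1/16$. So Condition~\ref{c:query} holds.

An $\eps$-answer $t\le t_0$ implies $\hat F(t_0)\ge\tau-\eps$, and an $\eps$-answer $t>t_0$ implies $\hat F(t_0)<\tau+\eps$. Bisection over $\tau\in[0,1/2]$ therefore finds a point of $[0,1/2]$ within $2\eta$ of $\hat F(t_0)$ in $O(\log(1/\eta))$ steps. The map $y\mapsto-\log(1-y)$ is $2$-Lipschitz on $[0,1/2]$, so we obtain $\tilde\Lambda\in[0,\log2]$ with error at most $4\eta$. For a randomized scheme, decide each step by a majority of $O(\log(1/\eta))$ fresh copies. The probability of any false conclusion is then at most $\eta^2$, and the mean squared error is at most $16\eta^2+\eta^2$.

For the minimizer of $|S_n|$, let $y_1<y_2$ be the first two members after $t_0$, and put
\[
\tau^*=\frac{\hat F(y_1)+\hat F(y_2)}2=1-\hat S(t_0)\Bigl(1-\frac3{2R_0}\Bigr).
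\]
Since $R_0\ge2$, the last factor is at least $1/4$, and $\tau^*\le7/8$. The function $\hat G$ is nonincreasing, and is constant and positive from $t_0$ on. By \eqref{eq:score}, if $\tau>\tau^*$, then $|S_n(t;\tau)|>|S_n(y_2;\tau)|$ for all $t\le y_1$. If $\tau<\tau^*$, then $|S_n(t;\tau)|>|S_n(y_1;\tau)|$ for all $t\ge y_2$. Comparing the output with $y_1$ thus permits bisection for $\tau^*$ over $[0,7/8]$. Finding $\tau^*$ within $\eta/4$ determines $\hat S(t_0)$ within $\eta$. Clip the estimate to $[1/2,1]$ and finish as before.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Divide the observations into $J=n/(2m)\ge3B$ clusters of size $2m$, so that pool $b$ is cluster $c_b=\lfloor(J-B)/2\rfloor+b$. In cluster $c$, give the chosen observations first coordinate $c-1/4$, and all others first coordinate $c+1/4$. Give a fixed half of the cluster second coordinate $-c-1/4$, and the other half second coordinate $-c+1/4$.

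Tree $b$ first splits the first coordinate at $c_b$. The left child contains the clusters $c<c_b$ and the chosen half of pool $b$. Each child has at least $(J-B)m\ge n/3$ observations.

All later splits use the second coordinate, at fixed thresholds. They separate the clusters from one another, and separate the two fixed halves of every cluster except $c_b$. Each final piece has $m$ observations. Dividing the pieces of each node as evenly as possible gives each child at least a third. Only the two leaves that make up pool $b$ depend on the choices, and they are determined by the choice in that pool. The point $(0,-J-1)$ falls in the lowest leaf of the left child, which is the chosen half of pool $b$.
\end{proof}

The randomized lower bound needs one more lemma.

\begin{lemma}\label{lem:var}
Let $u$ and $v$ be independent random vectors in $\{-1,1\}^K$, each with divergence at most $K/2048$ from the uniform law. For any reals $\alpha_j$ and $\beta_j\ge\beta>0$,
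\[
\E\Var\Bigl(\sum_j u_j(\alpha_j+\beta_jv_j)\Bigm|v\Bigr)\ge\frac{\beta^2K}{32}.
\]
\end{lemma}

\begin{proof}
By the inequality of \citet{Mar}, a law on $\{-1,1\}^K$ with divergence $\kappa$ from uniform can be coupled with the uniform law at expected Hamming distance at most $\sqrt{K\kappa/2}$. So there is a uniform $u'$ with $\E\|u-u'\|^2\le K/16$.

Let $\Sigma_u$ be the covariance matrix of $u$. Let $P_u$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue at least $1/4$, and let $e$ be the rank of $I-P_u$. Apply the triangle inequality for the seminorm $(\E\|Z-\E Z\|^2)^{1/2}$ to
\[
(I-P_u)u'=(I-P_u)u+(I-P_u)(u'-u).
\]
It gives $\sqrt e\le\sqrt e/2+\sqrt K/4$, so $e\le K/4$. The same holds for $v$.

Put $\Gamma=\mathrm{diag}(\beta_j)$. The subspace $\{y:P_vy=y,\ P_u\Gamma y=\Gamma y\}$ has dimension at least $K/2$, and $\|P_u\Gamma P_vy\|\ge\beta\|y\|$ on it. Since $\Sigma_u\succeq P_u/4$ and $\Sigma_v\succeq P_v/4$, the expected variance is
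\[
\E(\alpha+\Gamma v)^\top\Sigma_u(\alpha+\Gamma v)\ge\tr(\Sigma_u\Gamma\Sigma_v\Gamma)\ge\frac{\|P_u\Gamma P_v\|_F^2}{16}\ge\frac{\beta^2K}{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the example of Section~\ref{sec:ex1}, realized by Lemma~\ref{lem:real}, and the estimator of Lemma~\ref{lem:bisect}. Our choices of $\eta$ will have $\log(1/\eta)=O(\log n)$, so the estimator reads $O(Q\log^2n)$ cells. Include the number of the copy in each address, which still has $O(W)$ bits.

\emph{Records.} Fix the random bits. Each cell is then a function of $v$ or of a single $u_a$. Let $\Pi_a$ list the addresses and contents of the cells read that are tied to a tree of group $a$, and let $Q_a$ be its length. Let $\mathcal U_a$ be the set of values of $u_a$ that produce those contents at those addresses. This set is determined by $\Pi_a$. By induction over the reads, the inputs with given $v,\Pi_1,\dots,\Pi_A$ form exactly the set
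\begin{equation}\label{eq:rect}
\{v\}\times\mathcal U_1\times\dots\times\mathcal U_A,
\end{equation}
and the whole run, including $\tilde\Lambda$, is the same throughout this set.

Under any input distribution, comparison with a geometric law gives
\[
\Ent(Q_a)\le10\,\E Q_a-\log(1-e^{-10})\le10\,\E Q_a+10^{-4}.
\]
Each entry of $\Pi_a$ has $O(W)$ bits, so $\sum_a\Ent(\Pi_a)\le O(QW\log^2n)+10^{-4}A$. Since $10^{-4}<1/8192$, it follows that
\begin{equation}\label{eq:goal}
\sum_a\Ent(\Pi_a)\ge\frac{AK}{4096}\quad\text{implies}\quad Q\ge\frac{c'AK}{W\log^2n}
\end{equation}
for an absolute constant $c'>0$.

\emph{Randomized schemes.} Put $E=2^{-30}\eps^{-2}\ge1$ and
\[
A=\lfloor\min\{B/2,E\}\rfloor,\qquad K=\lfloor\min\{m/2,(E/A)^{1/3}\}\rfloor,\qquad \eta=2^{-15}(AK^3)^{-1/2}.
\]
Then $\eta\ge\eps$, and $AK$ is at least a constant times $\min\{Bm,(B/\eps)^{2/3},\eps^{-2}\}$. Let $v,u_1,\dots,u_A$ be independent and uniform. Fix the random bits so that $\E(\tilde\Lambda-\Lambda)^2\le17\eta^2$ under this distribution.

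By \eqref{eq:rect}, given $v$ and all the records, the $u_a$ are independent and uniform on the sets $\mathcal U_a$. In particular, $u_a$ and $v$ are independent given $\Pi_a$ alone. From \eqref{eq:bilinear},
\begin{equation}\label{eq:sumvar}
17\eta^2\ge\E\Var(\Lambda\mid v,\Pi_1,\dots,\Pi_A)
=\sum_a\E\Var\Bigl(\sum_ju_{aj}(\alpha_{aj}+\beta_{aj}v_j)\Bigm|v,\Pi_a\Bigr).
\end{equation}
Let $\kappa_a$ be the divergence from uniform of the law of $(u_a,v)$ given $\Pi_a$. It is the sum of the two marginal divergences. Its mean is the mutual information between $(u_a,v)$ and $\Pi_a$, which is at most $\Ent(\Pi_a)$.

Suppose that $\sum_a\Ent(\Pi_a)<AK/4096$. Markov's inequality gives $\sum_a\PP(\kappa_a\le K/2048)\ge A/2$. Apply Lemma~\ref{lem:var} conditionally on $\Pi_a$, and use \eqref{eq:beta}. The right side of \eqref{eq:sumvar} is then at least
\[
\frac A2\cdot\frac{\beta^2K}{32}=\frac{2^{-24}}{AK^3}=64\eta^2 ,
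\]
a contradiction. Now \eqref{eq:goal} gives the first bound.

\emph{Deterministic schemes.} Put $A=\lfloor B/2\rfloor$, $K=\lfloor\min\{m/2,2^{-13}/\eps\}\rfloor$ and $\eta=2^{-13}/K\ge\eps$. Let $v$ be uniform, and set $u_1=\dots=u_A=v$. For each $a$, draw $u_a'$ afresh from the conditional law of $v$ given $\Pi_a$. Then $u_a'$ is marginally uniform and lies in $\mathcal U_a$. By \eqref{eq:rect}, the input $(v,u_1',\dots,u_A')$ gives the same estimate. Its value $\Lambda'$ therefore satisfies $|\Lambda-\Lambda'|\le8\eta$.

Let $\mu_{aj}=\E(v_j\mid\Pi_a)$, so that $\E(u'_{aj}v_j)=\E\mu_{aj}^2$. Pinsker's inequality and the independence of the $v_j$ give $\sum_j\E\mu_{aj}^2\le2\Ent(\Pi_a)$. The terms in $\alpha_{aj}$ cancel in expectation, so
\[
\frac{\beta AK}2=8\eta\ge\E(\Lambda-\Lambda')=\sum_{a,j}\beta_{aj}(1-\E\mu_{aj}^2)\ge\beta\Bigl\{AK-2\sum_a\Ent(\Pi_a)\Bigr\}.
\]
Hence $\sum_a\Ent(\Pi_a)\ge AK/4$, and \eqref{eq:goal} gives the second bound.
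\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We use the following consequence of $k$ applications of the Cauchy--Schwarz inequality \citep{BNS,VW}. Let $Z_1,\dots,Z_k$ be independent and uniform on finite sets, and let $\phi$ be a real function of them. Let $\chi$ be the indicator of a \emph{cylinder intersection}, that is, an intersection of events each of which ignores at least one $Z_l$. Then
\begin{equation}\label{eq:bns}
\bigl|\E\,\chi e^{\mathrm i\phi}\bigr|^{2^k}\le\E\exp\Bigl\{\mathrm i\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}\phi(Z_1^{\omega_1},\dots,Z_k^{\omega_k})\Bigr\},
\end{equation}
where the $Z_l^0$ and $Z_l^1$ are independent copies.

\emph{A correlation bound.} Take the example of Section~\ref{sec:ex2}, realized by Lemma~\ref{lem:real}, with all bits independent and uniform. Put
\[
\theta=\frac{\pi}{r!}\Bigl(\frac N{2\nu}\Bigr)^k\le\pi(4kAK)^k,\qquad \zeta=16^{-k}.
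\]
By \eqref{eq:Delta}, $\theta\Delta_{aj}\in[2^{-k}\pi,\pi]$. Fix a team $a$, and apply \eqref{eq:bns} to $\phi=\theta\Lambda_a$ with $Z_l=(z_{ajl})_{j\le K}$.

By \eqref{eq:multi}, the right side factors over $j$. The alternating sum for block $j$ vanishes unless the two copies differ in all $k$ bits. That event has probability $2^{-k}$, and on it the sum is $\pm\theta\Delta_{aj}$ with equally likely signs. Since $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$, the $j$th factor is
\[
1-2^{-k}\{1-\cos(\theta\Delta_{aj})\}\in[0,\ 1-2\cdot8^{-k}].
\]
Hence, for every cylinder intersection,
\begin{equation}\label{eq:corr}
\bigl|\E\,\chi e^{\mathrm i\theta\Lambda_a}\bigr|\le e^{-2\zeta K}.
\end{equation}

\emph{The cost of one team.} Let $\eta=c_0(AK)^{-k}$, where $c_0\le1/4$ depends only on $r$ and is so small that $17\theta^2\eta^2/2\le\zeta/4$. We will choose $A$ and $K$ so that $\eta\ge\eps$. Take the estimator of Lemma~\ref{lem:bisect}, and fix its random bits so that its mean squared error over the inputs is at most $17\eta^2$. Then
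\begin{equation}\label{eq:cos}
\E\cos\{\theta(\Lambda-\tilde\Lambda)\}\ge1-\zeta/4 .
\end{equation}

Let $Q_a$ count the reads of cells tied to at least one tree of team $a$, and put $t=\lfloor\zeta K/W\rfloor$. Condition on the bits of all other teams. The estimator becomes a decision tree over these reads, with at most $2^W$ branches at each node. It therefore has at most $2^{Wt}\le e^{\zeta K}$ terminal nodes of depth at most $t$.

Each cell ignores at least one of the $r+1$ groups of the team. So the inputs that reach a terminal node form a cylinder intersection. On it, $\tilde\Lambda$ and $\Lambda-\Lambda_a$ are constant. Summing \eqref{eq:corr} over these nodes and removing the conditioning gives
\[
\bigl|\E\,\mathbf 1(Q_a\le t)\,e^{\mathrm i\theta(\Lambda-\tilde\Lambda)}\bigr|\le e^{-\zeta K}\le1-\zeta/2 .
\]
With \eqref{eq:cos}, this yields $\PP(Q_a>t)\ge\zeta/4$, and so $\E Q_a\ge\zeta^2K/(4W)$.

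\emph{Conclusion.} Each read is counted in at most $r$ of the $Q_a$. The estimator makes $O(Q\log^2n)$ reads, with a constant depending on $r$. Thus $Q\ge c'AK/(W\log^2n)$, where $c'>0$ depends only on $r$. For $\eps\le c_0$, put $E=(c_0/\eps)^{1/k}$, $A=\lfloor\min\{B/k,E\}\rfloor$ and $K=\lfloor\min\{m/2,E/A\}\rfloor$. Then $AK\le E$, so $\eta\ge\eps$. Also $AK$ is at least a constant, depending on $r$, times $\min\{Bm,\eps^{-1/k}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ov}]
Given $a_1,\dots,a_M$, build the forests of Section~\ref{sec:ex3} for all pairs $(\lambda,z)$. There are at most $4d^3$ of them. Define
\[
\Xi(x)=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,\Lambda_{|I|,\ \sum_{i\in I}i}(x).
\]
Put $\sigma_j=\langle a_j,x\rangle$ and $\varphi_j(y)=f_1(R_j-d^2-y)$. By \eqref{eq:ov}, block $j$ contributes to $\Xi(x)$ the amount
\[
\sum_I(-1)^{d-|I|}\varphi_j\Bigl(\sum_{i\in I}(i-\sigma_j)\Bigr).
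\]
This is a mixed difference with steps $1-\sigma_j,\dots,d-\sigma_j$. If $\sigma_j\ge1$, one step is zero, and the contribution vanishes. If $\sigma_j=0$, the contribution is the integral of $\varphi_j^{(d)}(y_1+\dots+y_d)$ over $\prod_i[0,i]$. By \eqref{eq:f}, this integral is at least $N^{-d-1}$. So $\Xi(x)\ge N^{-d-1}$ if $x$ is orthogonal to some $a_j$, and $\Xi(x)=0$ otherwise.

The coefficient of $\Lambda_{\lambda,z}$ in $\Xi$ is the coefficient of $y_1^\lambda y_2^z$ in $\prod_{i=1}^d(y_1y_2^i-1)$. These coefficients are computable in time $\mathrm{poly}(d)$, and their absolute values sum to $2^d$. Apply Lemma~\ref{lem:bisect} with $\eta=2^{-d-4}N^{-d-1}/V$. If all the estimates succeed, $\Xi(x)$ is found within $2^d\cdot4\eta\le N^{-d-1}/4$, which decides between the two cases. The levels and the logarithms need only $O(d\log N+\log V)$ digits.

Now split the first set of an Orthogonal Vectors instance into $O(V/M)$ parts of size $M=\lceil V^{1/(2c)}\rceil$, repeating vectors if necessary. For each part, preprocess the copies of the forests required above, and test every vector $x$ of the second set. There are at most $4d^3V^2$ estimates, and each fails with probability at most $\eta^2$. The total failure probability is therefore below $1/3$.

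Since $m$, $n$ and $N$ are all $M\,\mathrm{poly}(d)$, the total time is
\[
\Bigl\{\frac VM\,M^c+\frac{V^2}M\,M^{1-\gamma}\Bigr\}\mathrm{poly}(d,\log V)\le V^{2-\gamma/(2c)}\,\mathrm{poly}(d,\log V).\qedhere
\]
\end{proof}

\end{document}
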